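# Minimax Prediction of Future Change-points: A Square-root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choi, Li, Yau and Zhao (2024) proposed to predict change-points with a model in which the regime switches whenever a latent random walk on the circle passes a threshold. They assumed gamma increments and assessed their predictor numerically. We determine how well the next change-point can be predicted when the increment law is unknown, with no density or mixing assumption. Suppose that $n$ observations are available and that regimes last about $T\ge n^{1/4}$ steps. The minimax excess mean squared error over an oracle who knows the model is then $T^2\min\{1,T/\sqrt n\}$, up to logarithmic factors. If past regimes are recorded, this rate holds down to polylogarithmic $T$. The excess is negligible on the scale $T^2$ if $T=o(\sqrt n/\log n)$, and only if $T=o(\sqrt n)$. Thus it is not enough to have seen many change-points: their number must exceed the length of a regime. We also construct prediction intervals with asymptotically valid conditional coverage.

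**Keywords:** Forecast, Minimax rate, State space model, Strong approximation, Structural break, Threshold model.

## 1 Introduction

Most of change-point analysis concerns changes that have already happened. Off-line methods locate them in a completed record (Csörgő and Horváth, 1997), and on-line methods signal them as data arrive (Adams and MacKay, 2007). For planning, one needs to know when the next change will come.

Less is known about that question. Agudelo-España et al. (2020) gave algorithms for the posterior law of the residual time in hidden semi-Markov models. Morvai and Weiss (2008) constructed universal estimators of the residual time of a directly observed renewal process. Choi et al. (2024) introduced the threshold autoregressive state space (TASS) model, in which a latent random walk with gamma increments acts as a clock. They studied parameter estimation and proposed a plug-in predictor, but gave no bound on its error. Since the clock is never observed, its parametric form is hard to verify. This raises the question of what can be predicted without it.

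We answer this question for the TASS model with an arbitrary increment law. Let $R(n,T)$ be the minimax excess mean squared error for the next change-point when regimes last about $T$ steps. Our main result, Corollary 1, is that
$$
R(n,T)=T^2\min\{1,\,T/\sqrt n\}\quad\text{up to powers of }\log n .
$$
The sample contains about $N=n/T$ change-points, so one might expect the oracle to be matched whenever $N\to\infty$. This is false. The condition $N/T\to\infty$ is necessary, and it is sufficient up to a logarithmic factor.

The upper bound does not estimate the increment law. It uses the fact that every random walk can be shadowed for $n$ steps, to within $O(\log n/\sqrt n)$, by a walk with $O(\sqrt n)$ possible steps. The lower bound constructs pairs of scenarios that have identical regime histories and different futures, and that the oracle can nevertheless tell apart.

Section 2 sets out the model. Section 3 constructs a forecast of the future observations. Section 4 turns it into a change-point predictor and states the lower bounds. All proofs are in the Appendix.

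## 2 Nonparametric Threshold Autoregressive State Space Model

### 2.1 Model specification

Fix $m\ge2$ and let $0=r_0<r_1<\dots<r_m=1$. The model is
$$
X_t=a_{S_t}+\phi_{S_t}(X_{t-1}-a_{S_t})+\sigma_{S_t}e_t,\qquad S_t=i\ \text{ if }Y_t\in[r_{i-1},r_i), \tag{1}
$$
$$
Y_t=(Y_{t-1}+\epsilon_t)\bmod 1. \tag{2}
$$
Here $e_t\sim N(0,1)$ and $\epsilon_t\sim\mu$ are independent i.i.d. sequences, and $\mu$ is any probability law on $[0,1)$. We use the stationary version in which $Y_0$ is uniform and independent of all innovations. Every $Y_t$ then has these two properties.

We assume that $r_i-r_{i-1}\ge\kappa$ for a fixed $\kappa\in(0,1/m]$. The vector $\lambda=(a_i,\phi_i,\sigma_i)_{i\le m}$ lies in a compact set $\Lambda$ on which $|\phi_i|<1$, $\sigma_i>0$, and the $m$ triples are distinct. For the lower bounds we assume that $\Lambda$ contains a *mean-shift model*, with all $\phi_i=0$ and all $\sigma_i$ equal. The whole parameter $\theta=(\mu,r,\lambda)$ is unknown.

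A time $t$ is a change-point if $S_t\ne S_{t-1}$. Let $n+\tau$ be the first change-point after $n$. Fix $A\ge1$. For an integer $T\ge 1$, let $\Theta(T)$ be the set of parameters such that
$$
E\epsilon_t\le A/T,\qquad \sup_y P(\tau>T\mid Y_n=y)\le 1/2 . \tag{3}
$$
These conditions say that changes occur on the time scale $T$. The law $\mu$ may be discrete, singular or degenerate.

The data $\mathcal D_n$ are $X_{1:n}$ in the *hidden scheme*, which is the setting of Choi et al. (2024), and $(X_{1:n},S_{1:n})$ in the *recorded scheme*. The oracle predictor is $\tau_\theta=E_\theta(\tau\mid\mathcal D_n)$. The minimax excess risk is
$$
R(n,T)=\inf_{\hat\tau}\sup_{\theta\in\Theta(T)}\big\{E_\theta(\hat\tau-\tau)^2-E_\theta(\tau_\theta-\tau)^2\big\}
=\inf_{\hat\tau}\sup_{\theta\in\Theta(T)}E_\theta(\hat\tau-\tau_\theta)^2,
$$
where $\hat\tau$ ranges over functions of $\mathcal D_n$.

Throughout, $n$ is sufficiently large and $\ell=\lceil\log^2n\rceil$. Positive constants $c,C$ depend only on $m,\kappa,\Lambda,A$ unless stated otherwise.

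### 2.2 Comparisons with existing prediction results

The closest minimax results are those of Han, Jiang and Wu (2024), for one-step prediction under Kullback–Leibler (KL) loss. They obtain the order $k^2\log(n/k^2)/n$ for hidden Markov models with $k$ states and a fixed alphabet, when $n$ is large relative to $k$. For directly observed renewal processes they obtain the order $n^{-1/2}$, building on Csiszár and Shields (1996).

Neither result covers (1)–(2). The state space is a continuum, and already $k=\sqrt n$ states would make the first bound trivial. Successive regime lengths are dependent, because the overshoot at one threshold shortens the next regime. Moreover, a KL lower bound does not imply one for a single conditional mean such as $\tau_\theta$.

### 2.3 Probabilistic properties

Call a time window *spaced* if its change-points are at least $5\ell$ away from each other and from both ends of the window.

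**Lemma 1.** *Let $\theta\in\Theta(T)$. Then $P(\tau>jT\mid Y_n)\le2^{-j}$ for integers $j\ge0$, so $E(\tau\mid Y_n)\le 2T$. A window of length $h$ fails to be spaced with probability at most $C(\ell/T+h\ell/T^2)$.*

Let $\mathbb G=\{0,n^{-2},\dots,1-n^{-2}\}$ and $M=\lceil\sqrt n\rceil$. Let $\mathcal M_n$ be the set of laws on $\mathbb G$ with at most $2M$ atoms, whose weights are multiples of $n^{-4}$. Then $\log|\mathcal M_n|\le C\sqrt n\log n$.

**Lemma 2.** *Let $\eta=C_0\log n/\sqrt n$, where $C_0$ is a large absolute constant. For every $\mu$ there are $\mu'\in\mathcal M_n$ and a coupling of i.i.d. sequences $\epsilon_t\sim\mu$ and $\epsilon_t'\sim\mu'$ such that*
$$
P\Big(\max_{k\le2n}\Big|\sum_{t=1}^k(\epsilon_t-\epsilon'_t)\Big|>\eta/2\Big)\le 1/n .
$$

The proof combines moment matching, a standard device for mixtures (Ghosal and van der Vaart, 2001), with the strong approximation of Sakhanenko (1984).

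## 3 Model Estimation and Forecasting

### 3.1 A mixture of working models

A *working model* is specified by $\mu'\in\mathcal M_n$, thresholds in $\mathbb G$, and a point $\lambda'$ of an $n^{-1}$-net of $\Lambda$. Its latent walk $Y'$ starts uniformly on $\mathbb G$ and has increments $\mu'$.

Given $Y'$, the regime labels are independent with laws $u(\cdot\mid Y'_t)$. If $y$ is within circular distance $2\eta$ of a threshold, then $u(\cdot\mid y)$ is uniform on $\{1,\dots,m\}$. Otherwise it puts mass $1-1/n$ on the regime of $y$ and spreads the rest uniformly. Given the labels and $X_0$, the observations follow (1) with parameter $\lambda'$.

Let $Q$ be the uniform mixture of all working models, conditional on $X_0$. Define
$$
\widehat Q_h=\frac1n\sum_{i=0}^{n-1}Q\big(X_{i+1:i+h}\in\cdot\ \big|\ X_{0:i}=x_{n-i:n}\big), \tag{4}
$$
where $x_{1:n}$ is the observed series. Averaging over window lengths is due to Yang and Barron (1999), and was applied to processes with infinite memory by Han, Jiang and Wu (2024).

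**Theorem 1.** *For every increment law $\mu$, all admissible $r$ and $\lambda$, and $1\le h\le n$,*
$$
E_\theta\,\mathrm{KL}\big(P_\theta(X_{n+1:n+h}\in\cdot\mid X_{1:n})\,\big\|\,\widehat Q_h\big)\le C\,\frac{h\log n}{\sqrt n}.
$$
*In the recorded scheme the same holds with $(X_t,S_t)$ in place of $X_t$.*

Condition (3) is not needed here. Whatever the clock, the joint law of the next $o(\sqrt n/\log n)$ observations can be learned.

### 3.2 Change-point detection

**Lemma 3.** *There is a rule, using only the observations in a window of length at most $n$, with the following property. Conditionally on any regime sequence for which the window is spaced, with probability at least $1-n^{-10}$ the rule returns exactly one estimate for each change-point, with error at most $\ell$.*

## 4 Prediction of Future Change-points

### 4.1 Predictor and prediction intervals

Put $\ell_*=\ell$ in the hidden scheme and $\ell_*=0$ in the recorded scheme. Let
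$$
\delta=\frac{T\log n}{\sqrt n}+\frac{\ell_*}{T},\qquad h=T\lceil\log_2(1/\delta)\rceil .
$$
Given a path on $(n,n+h]$, let $n+\tilde\tau$ be the first change-point returned by Lemma 3, with $\tilde\tau=h$ if there is none. In the recorded scheme, read the first change directly from the labels. Let $\widehat P$ be the law of $\tilde\tau$ when the path is drawn from $\widehat Q_h$, and let $\hat\tau$ be its mean.

**Theorem 2.** *Suppose that $\delta\le1/2$ and $\theta\in\Theta(T)$. Then*
$$
E_\theta(\hat\tau-\tau_\theta)^2\le CT^2\delta\log^3(1/\delta).
$$
*Moreover, there is a random variable $\Delta$ with $E_\theta\Delta^2\le C\delta\log(1/\delta)$ such that, simultaneously for all sets $B$,*
$$
P_\theta(\tau\in B^+\mid\mathcal D_n)\ge\widehat P(B)-\Delta,\qquad
\widehat P(B^+)\ge P_\theta(\tau\in B\mid\mathcal D_n)-\Delta,
$$
*where $B^+$ is the set of points within distance $\ell_*$ of $B$.*

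Hence a $1-\alpha$ interval of $\widehat P$, widened by $\ell_*$, has conditional coverage at least $1-\alpha-o_p(1)$ when $\delta\to0$.

### 4.2 Minimax optimality

**Theorem 3.** *In both schemes:*

*(a) For every $c_0>0$ there is $c_1>0$ such that $R(n,T)\ge c_1T^2$ whenever $c_0\sqrt n\le T\le n/4$.*

*(b) If $\ell^{20}\le T\le\sqrt n$, then $R(n,T)\ge c\,\ell^{-36}\,T^3/\sqrt n$.*

To see the idea of (a), let the clock advance at constant speed and jump occasionally, and suppose that a regime has just ended early. The clock may have jumped inside that regime and then drifted over the threshold, in which case the new regime will run its full length. Or it may have jumped into the middle of the new regime. The oracle can distinguish these cases because it knows the possible jump sizes. There can be order $T$ such sizes, while the sample shows only order $n/T$ jumps. Part (b) adds a slow cycle of length about $\sqrt n$, which creates a similar ambiguity for a fraction of about $T/\sqrt n$ of the time.

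Theorems 2 and 3, with the trivial bound $R(n,T)\le4T^2$, give the main result.

**Corollary 1.** *Let $n^{1/4}\le T\le n/4$ in the hidden scheme, or $\ell^{20}\le T\le n/4$ in the recorded scheme. Then*
$$
(\log n)^{-C}\ \le\ \frac{R(n,T)}{T^2\min\{1,T/\sqrt n\}}\ \le\ (\log n)^{C}.
$$
*In either scheme, along any sequence with $T/\log^2n\to\infty$ and $T\le n/4$, we have $R(n,T)=o(T^2)$ if $T=o(\sqrt n/\log n)$, and only if $T=o(\sqrt n)$.*

**Remark 1.** The logarithmic powers are not optimized. In the hidden scheme with $T$ well below $n^{1/4}$, the term $\ell/T$ dominates $\delta$ and our bounds do not match. The mixture (4) has $\exp\{O(\sqrt n\log n)\}$ components, and we do not claim an efficient algorithm. The laws used for Theorem 3 are discrete, so it does not limit prediction in a correctly specified gamma model.

## Appendix

**Proof of Lemma 1.** The first claim follows from (3) and the Markov property.

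Let $x$ be the distance from the left end of the regime containing $Y_t$ to $Y_t$. A change at $t$ requires $x<\epsilon_t$. Since $Y_t$ is uniform and independent of the increments, this has probability at most $mA/T$.

Put $\Sigma=\epsilon_{t+1}+\dots+\epsilon_{t+5\ell}$. A further change within $5\ell$ steps requires $x+\Sigma$ to reach the length of the regime. In each regime, the set of $x$ meeting both requirements has measure at most
$$
\min(\epsilon_t,\Sigma)\,1\{\epsilon_t+\Sigma\ge\kappa\}\le2\epsilon_t\Sigma/\kappa .
$$
Its expectation is at most $C\ell/T^2$. Sum this bound over the window, and the first bound over the times near its ends. $\square$

**Proof of Lemma 2.** We use the following case of the theorem of Sakhanenko (1984); see also Zaitsev (2013). Independent centred variables $\xi_1,\dots,\xi_N$ with $|\xi_t|\le1$ can be coupled with independent centred Gaussian variables $g_t$ of the same variances so that
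$$
E\exp\Big(c\max_{k\le N}\Big|\sum_{t\le k}(\xi_t-g_t)\Big|\Big)\le1+\sqrt N, \tag{A.1}
$$
where $c>0$ is absolute.

Divide $[0,1)$ into $M$ equal cells. For a cell with left end $x_0$, let $U=\epsilon-x_0$ under the conditional law in that cell. Replace this law by mass $(EU)^2/EU^2$ at $x_0+EU^2/EU$, with the remaining mass at $x_0$. If $U=0$ almost surely, change nothing. The resulting law $\tilde\mu$ has at most $2M$ atoms. In every cell it has the same mass, mean and variance as $\mu$.

Draw one sequence of cells for both walks. Given the cells, centre the increments and multiply them by $M$. Apply (A.1) to each of the two sequences, and glue the couplings along their common Gaussian law. By Markov's inequality, the original partial sums differ by at most $C\log n/M$, except with probability $n^{-2}$.

Finally, round the atoms down to $\mathbb G$, which moves each partial sum by at most $2/n$. Rounding the weights changes the law of the whole sequence by at most $4Mn^{-3}$ in total variation. $\square$

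**Proof of Theorem 1.** Choose the working model with $\mu'$ from Lemma 2, the true thresholds rounded down to $\mathbb G$, and $|\lambda'-\lambda|\le1/n$. Let $Y'_0$ be $Y_0$ rounded down to $\mathbb G$. Couple the increments as in Lemma 2, independently of the past.

Compare the law of $(Y'_{0:2n},S_{1:2n})$ given $Y_0$ with the working law of the walk and its labels. Conditional entropy of a discrete variable is nonnegative, so the expected KL divergence is at most
$$
2\log n+\sum_{t=1}^{2n}E\{-\log u(S_t\mid Y'_t)\}. \tag{A.2}
$$
Each summand is bounded in three cases.

- If $Y_t'$ is within $2\eta$ of a threshold, the cost is $\log m$. This has probability at most $5m\eta$.
- Otherwise, if the coupling succeeds, $S_t$ is the working regime of $Y'_t$. The cost is at most $2/n$.
- If the coupling fails, the cost is at most $\log(mn)$. This has probability at most $1/n$.

Thus (A.2) is at most $C\sqrt n\log n$.

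Appending the observations adds the divergences between the Gaussian transitions under $\lambda$ and $\lambda'$. These total at most $Cn|\lambda-\lambda'|^2(1+EX_0^2)\le C$. Now drop $Y'$ and $S$, which cannot increase the divergence. Replacing the working model by $Q$ adds at most $C\sqrt n\log n$. By convexity, we may condition on $X_{\le0}$ instead of the full past. The chain rule then gives
$$
\sum_{i=0}^{2n-1}d_i\le C\sqrt n\log n,\qquad
d_i=E\,\mathrm{KL}\big(P(X_{i+1}\in\cdot\mid X_{\le i})\,\|\,Q(X_{i+1}\in\cdot\mid X_{0:i})\big).
$$

By stationarity and the chain rule, the $i$th term in (4) has expected divergence $d_i+\dots+d_{i+h-1}$ from the law of $X_{n+1:n+h}$ given $X_{\le n}$. Joint convexity of KL bounds the risk in the theorem by $(h/n)\sum_i d_i$. For the recorded scheme, keep $S$ throughout. $\square$

**Proof of Lemma 3.** Given the regime sequence, $X$ is Gaussian with bounded means. Its covariance matrices have bounded operator norm, because $\sup_\Lambda\max_i|\phi_i|<1$.

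On $\ell$ consecutive times in regime $i$, form the averages of $X_t$, $X_t^2$ and $X_tX_{t+1}$. Their expectations are within $C/\ell$ of the stationary AR(1) moments of regime $i$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), a deviation of any fixed size has probability at most $Ce^{-c\ell}$. The stationary moments determine $(a_i,\phi_i,\sigma_i)$. By compactness, the moment vectors of distinct regimes are at distance at least some $\gamma_0>0$.

Mark a time $u$ if the vectors of averages on $[u-\ell,u)$ and $[u,u+\ell)$ differ by more than $\gamma_0/2$. Except with probability $Cne^{-c\ell}$, every change-point is marked and every mark is within $\ell$ of a change-point. Split the marks into groups at gaps longer than $2\ell$, and return one mark from each group. $\square$

**Proof of Theorem 2.** The condition $\delta\le1/2$ implies $h\le n$. Let $\Delta_1$ be the total variation distance between $\widehat Q_h$ and the true predictive law. Put $\Delta_2=P_\theta(|\tilde\tau-\tau|>\ell_*\mid\mathcal D_n)$ and $\Delta=\Delta_1+\Delta_2$. The two inequalities for sets follow directly.

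Theorem 1 and Pinsker's inequality give $E\Delta_1^2\le Ch\log n/\sqrt n$. Lemmas 1 and 3 give
$$
E\Delta_2^2\le E\Delta_2\le\delta+C(\ell_*/T+h\ell_*/T^2)+n^{-10}.
$$
Hence $E\Delta^2\le C\delta\log(1/\delta)$. Finally,
$$
|\hat\tau-\tau_\theta|\le h\Delta+\ell_*+E\{(\tau-h)_+\mid\mathcal D_n\}\le h\Delta+3T\delta .
$$
Square and take expectations. $\square$

**Preliminaries for Theorem 3.** Use a mean-shift model with $r_i=i/m$. Let $L=3\lfloor(T-1)/3\rfloor$, and call $Z_t=\lfloor mLY_t\rfloor\in\mathbb Z_{mL}$ the *site*. Each regime has $L$ sites. We put a prior on $\mu$, and all probabilities below include the prior.

Let $W=(n-2L,n]$ and
$$
\mathcal B=\{(s,t):\ 0.6L\le n-s\le0.7L,\ \ 0.1L\le n-t\le0.2L\}.
$$
Let $\mathcal B'$ consist of the pairs in $\mathcal B$ with $t-s\equiv1\pmod3$. Let $\mathcal P_{s,t}$ be the event that the regimes on $W$ are successively $m-1,m,1,2$, with changes at $s-L$, $s$ and $t$. On this event regime 1 ends early.

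**Lemma A.1.** *For each $K\ge1$ there are $\zeta,c_K>0$ with the following property. Let the prior be supported on $\Theta(T)$. Let $E_+,E_-$ be disjoint subsets of $\bigcup_{\mathcal B}\mathcal P_{s,t}$, determined by $\theta$ and the latent variables up to time $n$, and put $E=E_+\cup E_-$. Suppose that for some $\rho>0$:*

1. *For all $(s,t)\in\mathcal B$, the probabilities $p_\pm(s,t)=P(E_\pm\cap\mathcal P_{s,t})$ lie in $[\rho/(KL^2),\,K\rho/L^2]$.*
2. *For all $(s,t)\in\mathcal B'$, the sequence $S_{1:n}$ has the same law given $E_+\cap\mathcal P_{s,t}$ as given $E_-\cap\mathcal P_{s,t}$. The conditional mean of $\tau$ is larger by at least $L/K$ in the first case.*
3. *There are an event $\widehat E$ and signs $\hat\sigma(s,t)$, determined by $(\theta,X_{1:n})$, such that $P(\widehat E\triangle E)\le\zeta\rho$ and $\sum_{\mathcal B}\sum_\pm P(E_\pm\cap\mathcal P_{s,t},\ \hat\sigma(s,t)=\mp)\le\zeta\rho$.*

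*Then $R(n,T)\ge c_KL^2\rho$ in both schemes.*

**Proof.** We first isolate data that reveal $(s,t)$ exactly. Let $f_{s,t}$ be the density of the observations on $W$ given $\mathcal P_{s,t}$. For $\gamma<1/2$, define the disjoint events
$$
F_{s,t}=\Big\{f_{s,t}\ge(1-\gamma)\sum_{\mathcal B}f_{s',t'}\Big\},\qquad \pi_{s,t}=P(F_{s,t}\mid\mathcal P_{s,t}).
$$
Under $f_{s,t}$, the ratio $\sum_{\mathcal B}f_{s',t'}/f_{s,t}$ is stochastically bounded by $(1+\Gamma_1+\Gamma_2)(1+\Gamma_3+\Gamma_4)$. The four independent terms come from moving $s$ or $t$ to the left or right. Each has the form $\sum_{k\ge1}e^{\Sigma_k}$ for a Gaussian random walk $\Sigma_k$ with negative drift. Such a sum is finite almost surely. Conditioning on the first step shows that it falls below any positive level with positive probability. Hence $\pi_{s,t}\ge c_\gamma>0$, and
$$
\rho':=\rho L^{-2}\sum_{\mathcal B'}\pi_{s,t}\ge c\,c_\gamma\rho .
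$$

Put $b_+=1$ and $b_-=-p_+(s,t)/p_-(s,t)$. Define
$$
\psi^*=\sum_{\mathcal B'}\sum_\pm b_\pm1_{F_{s,t}\cap\mathcal P_{s,t}\cap E_\pm},\qquad
\psi=\sum_{\mathcal B'}b_{\hat\sigma(s,t)}1_{F_{s,t}\cap\widehat E}.
$$
Both are bounded by $K^2$. Let $G=E_\theta(\tau\mid Y_n)\in[0,2T]$. Let $\hat\tau$ be any predictor, which we may clip to $[0,2T]$. The noise is independent of the latent variables, so conditions 1 and 2 give
$$
E(\hat\tau\psi^*)=0,\qquad E(G\psi^*)\ge L\rho'/K^2 .
$$
The definition of $F_{s,t}$ gives $P(F_{s,t}\cap E\setminus\mathcal P_{s,t})\le4\gamma K\rho L^{-2}\pi_{s,t}$. With condition 3, this yields
$$
E|\psi-\psi^*|\le C_K(\gamma\rho'+\zeta\rho).
$$
Choose first $\gamma$ and then $\zeta$ so small that $2T\,E|\psi-\psi^*|\le L\rho'/(2K^2)$. Then also $E\psi^2\le C_K\rho'$. Since $\psi$ is a function of $(\theta,X_{1:n})$,
$$
E\{(\tau_\theta-\hat\tau)\psi\}=E\{(G-\hat\tau)\psi\}\ge L\rho'/(2K^2).
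$$
The Cauchy–Schwarz inequality gives $E(\tau_\theta-\hat\tau)^2\ge c_KL^2\rho$. $\square$

In both constructions the site normally advances by one per step and occasionally jumps. Let $\Pi$ be the event that, for some $(s,t)\in\mathcal B$, the event $\mathcal P_{s,t}$ occurs and $W$ contains exactly one jump, at a time in $(s,t]$.

Its observable counterpart $\widehat\Pi$ is defined by two requirements. First, Lemma 3 applied on $W$ returns three times $\hat s_0<\hat s<\hat t$, with $|\hat s-\hat s_0-L|\le2\ell$ and $(\hat s,\hat t)\in\mathcal B$. Second, the four segment averages are nearest to $a_{m-1},a_m,a_1,a_2$, respectively.

**Lemma A.2.** *Suppose that jumps occur on $W$ independently with probability $p\le1/L$ per step, and that $Z_{n-2L}$ is uniform and independent of their times and sizes. Suppose that the site otherwise advances by one, except possibly for one pause (a step without advance) at a fixed time in $[n-0.45L,n-0.25L]$. Then*
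$$P(\widehat\Pi\triangle\Pi)\le C\{(pL)^2+\ell/L\}.$$

**Proof.** Two or more jumps have probability $O((pL)^2)$. Consider six fixed times: the ends of $W$ and the ends of the ranges of $s$ and $t$. Discard the event that the jump is within $6\ell$ of one of them. Also discard the event that $Z$ is within $6\ell$ of a regime boundary at one of them, or just before or after the jump. These events have probability $O(\ell/L)$.

Now $W$ is spaced, so we may assume that Lemma 3 succeeds. By Gaussian tail bounds, we may also assume that every estimated segment of length at least $L/20$ is labelled correctly. Then $\Pi$ implies $\widehat\Pi$.

Conversely, on $\widehat\Pi$ the true changes $s_0,s,t$ satisfy $(s,t)\in\mathcal B$ and $|s-s_0-L|\le4\ell$. Since $t-s<L$, there is a jump in $[s,t]$. It is not at $s$, since $Z_{s-1}$ would then be within $4\ell+1$ of a boundary. Thus $s-s_0=L$ and $\Pi$ holds. $\square$

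Let $d\in\{1,\dots,L\}$ be the number of sites from $Z_n$ to the next regime. Let $\bar p$ be the total jump probability per step, which will satisfy $\bar pL\le1/4$. Pauses will be so rare that $\tau\in\{d,d+1\}$ if no jump occurs in the next $L+1$ steps. Also $E\epsilon_t\le1/(mL)+\bar p$. Hence (3) holds, and
$$
|E_\theta(\tau\mid Y_n)-d|\le1+C\bar pL^2. \tag{A.3}
$$

**Proof of Theorem 3(a).** Fix a small $\omega>0$, and put $J=\lceil\omega L\rceil$ and $p=\omega^2/L$. The prior draws $U_1,\dots,U_J$ independently and uniformly from $\mathbb Z_{mL}$. At each step $Z$ advances by one. With probability $p$ it also jumps by $U_I$, where the index $I$ is uniform on $\{1,\dots,J\}$.

Let $E$ be the event that $\Pi$ occurs and the index of its jump has not been used earlier in the sample. Let $E_+$ be the part of $E$ where the jump precedes $t$, and $E_-$ the part where it occurs at $t$.

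*Conditions 1 and 2.* Condition on the latent history up to $n-2L$, including the indices and sizes of its jumps. An unused index has a uniform size. Hence $E_\pm\cap\mathcal P_{s,t}$ has conditional probability
$$
1\{Z_{n-2L}\equiv n-2L-s\}\cdot(\text{fraction of unused indices})\cdot p(1-p)^{2L-1}\frac{N_\pm}{mL}, \tag{A.4}
$$
where $N_\pm$ counts the possible pairs of jump time and landing site.

A jump at $u\in(s,t)$ must land at $L-(t-u)$, so $N_+=t-s-1$. A jump at $t$ must land early enough in regime 2 to stay there until $n$, so $N_-=L-(n-t)$. Only this deterministic factor depends on the sign. The two conditional laws of $S_{1:n}$ therefore agree.

The expected fraction of used indices is at most $np/J\le2\omega/c_0^2$. Thus condition 1 holds with $\rho=pL=\omega^2$. On $E_+\cap\mathcal P_{s,t}$ we have $d=N_-\ge0.8L$, while on $E_-\cap\mathcal P_{s,t}$ the variable $d$ is uniform on $\{1,\dots,N_-\}$. By (A.3), condition 2 holds. The constant $K$ does not depend on $\omega$, once $\omega$ is small.

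*Condition 3.* Take $\widehat E=\widehat\Pi$. By Lemma A.2 and the bound on used indices,
$$P(\widehat E\triangle E)\le C(\omega^2+\omega/c_0^2)\rho+o(1).$$
Set $\hat\sigma(s,t)=+$ exactly when $L-(t-s)\in\{U_1,\dots,U_J\}$. This is always correct on $E_+$. Given $E_-\cap\mathcal P_{s,t}$, the size of the last jump is uniform over $N_-$ values. The other $J-1$ sizes remain uniform, because $Z_{n-2L}$ is independent of them. The conditional error probability is therefore at most $1/N_-+J/(mL)\le C\omega$.

For sufficiently small $\omega$, Lemma A.1 gives $R(n,T)\ge c_K\omega^2L^2$. $\square$

**Proof of Theorem 3(b).** The proof has four parts.

**1. Construction.** Put
$$
D=\ell^{20}\lceil\sqrt n\rceil,\qquad p=\frac{\ell^{-11}}{L},\qquad q=\frac{\ell^{-5}}{D},\qquad w=\ell^2L,\qquad \rho=(qL)(pL)=\ell^{-16}\frac LD .
$$
Write $\lfloor mLD\,Y_t\rfloor=DZ_t+V_t$ with $0\le V_t<D$. In units of $1/(mLD)$, an increment is the sum of three independent parts, applied in the following order.

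- The *drift* is $D-1$. It sends $(Z,V)$ to $(Z+1,V-1)$ if $V>0$. If $V=0$, it sends $(Z,0)$ to $(Z,D-1)$, which is a pause.
- With probability $p$ there is an *ordinary jump*, which adds a uniform multiple of 3 to $Z$.
- With probability $q$ there is a *coded jump* of size $Dj+f$, where $f=b\ell^3L+\beta_{j,b}\lfloor L/2\rfloor$.

The index $(j,b)$ of a coded jump is uniform over the integer pairs with $j\equiv1\pmod 3$, $1\le j\le L/2$ and $1\le b\le D/(5\ell^3L)$. The prior makes the $\beta_{j,b}$ independent fair bits. There are at least $cD/\ell^3$ indices. A given coded jump therefore repeats an earlier index with probability $O(nq\ell^3/D)=o(1)$.

Without coded jumps, pauses occur every $D$ steps. A coded jump adds $f$ to $V$ modulo $D$. It adds $j$ to $Z$, or $j+1$ if there is a carry. Without a carry, it delays the later pauses by $f$.

Call the process $V$ and the coded jumps, together with the bits, the *slow variables*. Given the slow variables and the ordinary jumps, each $Z_t$ is uniform. Given all jumps, each $V_t$ is uniform.

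**2. The two scenarios.** Let $H=(n-(\ell+3)D,n]$, which lies inside the sample. Let $E$ be the intersection of the following events.

- (E1) $H$ contains exactly one coded jump. It occurs in $[n-1.6D,n-1.4D]$, and its index is new.
- (E2) The time $v$ at which the second pause after this jump would occur, if its bit were 0, lies in $[n-0.4L,n-0.3L]$.
- (E3) $Z_{v-D-1}$ is in the first third of its regime, and there is no ordinary jump in $[v-D,v-D+L/2]$.
- (E4) $\Pi$ occurs.

Let $E_+$ and $E_-$ be the parts of $E$ where the bit is 0 and 1, respectively.

Under (E1) and (E2), the value of $V$ just after the coded jump lies in $[0.39D,0.61D]$ for either bit. Since $f<0.3D$, there is no carry. With bit 0 the next two pauses are at $v-D$ and $v$. With bit 1 both come $\lfloor L/2\rfloor$ steps later, so the second comes after $n$.

By (E3), the walk stays in one regime between the two possible times of the first pause. Hence $S_{1:n-2L}$ and $Z_{n-2L}$ do not depend on the bit. The events (E1)–(E3) do not depend on it either.

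Condition on (E1)–(E3) and on all latent random choices up to $n-2L$ other than this bit. As in (A.4), the conditional probability of $E_\pm\cap\mathcal P_{s,t}$ is
$$
\tfrac12\,1\{Z_{n-2L}\equiv n-2L-s\}\,p(1-p)^{2L-1}\frac{N_\pm}{mL/3}.
$$
Jumps at $t$ contribute $(L-n+t)/3+O(1)$ to each count. A jump in $(s,t)$ must lead to $Z_t=L$. Since ordinary jumps are multiples of 3, this is possible exactly when $t-s$ is congruent modulo 3 to the number of pauses in $(s,t)$. It then contributes $t-s-1$ further pairs. The counts depend only on $s,t$ and the sign, so the two conditional laws of $S_{1:n}$ agree.

For $(s,t)\in\mathcal B'$, the further pairs occur only in $E_+$. They form more than half of $N_+$ and give $d=L-n+t$. Jumps at $t$ give $d$ a mean of $(L-n+t)/2+O(1)$. By (A.3), the conditional means of $\tau$ differ by at least $L/6$. This proves condition 2.

Events (E1) and (E2) together have probability of order $qD\cdot L/D$. Given the slow variables, the event that (E3) holds and $Z_{n-2L}$ takes a prescribed value has probability of order $1/L$. The upper bound follows from uniformity of $Z_{n-2L}$. For the lower bound, an ordinary jump occurs in $(v-D+L,n-2L]$ with probability tending to one, and makes the site uniform on its class modulo 3. Thus $p_\pm(s,t)$ is of order $qp=\rho/L^2$, which is condition 1.

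**3. What the oracle can decode.** The *phase* $\Phi_t=Z_t-t \pmod{mL}$ changes by $-1$ at a pause, by a multiple of 3 at an ordinary jump, and by $j$ or $j+1$ at a coded jump. Call pauses and coded jumps *shifts*. Only shifts change $\Phi_t$ modulo 3.

On a stretch of $\ell L$ steps with constant phase, two distinct phases give regime paths that differ at $\lfloor\ell/m\rfloor$ or more times. Least squares therefore finds the phase, except with probability $ne^{-c\ell}$.

Split $(u-w,u]$ into $\ell$ stretches of length $\ell L$, and let $\hat R_u$ be the most frequent estimated phase modulo 3. Each stretch independently contains an ordinary jump with probability at most $\ell^{-10}$. Outside an event of probability $n^{-10}$, all phase estimates on stretches of constant phase are correct, and so is every $\hat R_u$ whose window has no shift. We discard this event.

Call $u$ an *alarm* if $\hat R_u\ne\hat R_{u-1}$. Every alarm comes at most $w$ steps after a shift. Every shift farther than $2w$ from the other shifts is followed by an alarm within $w$ steps.

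The event $\widehat E$ will require both $\widehat\Pi$ and an alarm within $2w$ of $n-D$. Hence $E\cup\widehat E$ lies in the event $\mathcal N$ that there is a shift within $3w$ of $n-D$, and $P(\mathcal N)=O(w/D)$.

If $\widehat\Pi$ occurs with no ordinary jump in $W$, then $W$ contains a coded jump, or it has no jump and is not spaced, or Lemma 3 fails. Jointly with $\mathcal N$, this has probability
$$O\{(w/D)(qL+\ell/L)+n^{-10}\}=o(\rho).$$
We may thus assume that $\mathcal N$ holds and that $W$ contains an ordinary jump. Within that event, we discard three more events in turn.

- $H$ contains two or more coded jumps. This has probability $O\{(w/D)(\ell qD)^2pL\}=O(\rho/\ell)$.
- The coded jump is within $10w$ of a pause in $H$. Given its index, this confines the preceding value of $V$ to $O(w)$ possibilities. For each of them, $\mathcal N$ confines the time of the jump to $O(\ell w)$ possibilities. The probability is $O\{(w/D)(\ell wq)pL\}=o(\rho)$.
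- An ordinary jump is within $4w$ of one of the $O(\ell)$ shifts in $H$ before $n-D/4$. These neighbourhoods do not meet $W$. The probability is $O\{(w/D)(\ell wp)pL\}=O(\rho/\ell)$.

On the remaining event, the alarms locate every shift in $(n-(\ell+2)D,n-D/2]$ to within $w$. Phase estimates on stretches at distance $2w$ on either side of an alarm give the exact phases before and after its shift. These distinguish pauses from coded jumps, and they determine $j$.

Suppose that a coded jump is found in $[n-1.6D,n-1.4D]$, and that the next pause has an alarm within $2w$ of $n-D$. As in part 2, there was no carry. The pauses on either side of the jump are $D+f$ apart, so $f$ is known to within $2w$. This determines $b$, because $w=o(\ell^3L)$. The oracle knows $\theta$, and so obtains the bit $\beta_{j,b}$.

It remains to locate $v=v_0+2D+b\ell^3L$, where $v_0$ is the last pause before the coded jump. The $\ell$ pauses preceding the jump are at $v_0-kD$ for $0\le k<\ell$, and the phases around them are known. Each candidate $v'$ within $2w$ of $v_0$ therefore specifies the regime path near all these pauses. Choose by least squares among the candidates allowed by the alarms.

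Put $\nu=\ell^{-1/4}$. Except with probability $\ell e^{-pD/2}$, an ordinary jump occurs between any two of these pauses. Their sites are then independent and uniform, given their classes modulo 3. By a binomial tail bound, except with probability $2e^{-c\nu\ell}$, at least $c\nu\ell$ of these sites lie within $\nu L/2$ before a boundary, and at least as many lie within $\nu L/2$ after one.

Delaying a pause of the first kind by more than $\nu L$ moves a change-point. So does advancing a pause of the second kind. Every candidate with $|v'-v_0|>\nu L$ thus gives a path that differs from the true one at $c\nu\ell$ or more times. Since $\nu\ell\ge\log^{3/2}n$, least squares rejects all such candidates except with probability $n^{-10}$. The oracle therefore knows $v$, and hence $Z_{v-D-1}$, to within $\nu L=o(L)$.

**4. Conclusion.** Let $\widehat E$ be the event that this decoding finds the coded jump and the following pause as described, that the decoded $v$ and $Z_{v-D-1}$ lie in the ranges of (E2) and (E3), and that $\widehat\Pi$ occurs. Let $\hat\sigma=+$ if the decoded bit is 0, and $\hat\sigma=-$ otherwise.

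Outside the discarded events, the sign is correct on $\widehat E\cap E$. Also, $\widehat E$ and $E$ can differ only in the following cases:

- The index is not new.
- The time of the coded jump is within $O(w)$ of an end of its range, or $v$ or $Z_{v-D-1}$ is within $\nu L$ of an end of its range.
- Exactly one of $\widehat\Pi$ and $\Pi$ occurs.

In all three cases the timing conditions of (E1) and (E2) hold with slightly enlarged ranges, which has probability $O(qL)$. The first two cases contribute a further factor $o(1)$, and the independent ordinary jump in $W$ contributes $O(pL)$. In the third case, Lemma A.2 applied given the slow variables contributes $O\{(pL)^2+\ell/L\}=o(pL)$.

The total error is therefore $o(\rho)$, which proves condition 3. Lemma A.1 gives
$$R(n,T)\ge cL^2\rho\ge c\,\ell^{-36}T^3/\sqrt n.\qquad\square$$
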